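# A Note on the Step Size of the Backward-Douglas-Rachford Splitting Method under Smoothness on a Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The Backward-Douglas-Rachford method for minimizing a coercive function $f+h-g$ is known to converge subsequentially for step sizes $\gamma<\gamma_0=\min\{1/L,(2-\nu)/(2[\rho]_+)\}$. Here $\nu\in(0,2)$ is the relaxation parameter, and $L,\rho$ are global smoothness and hypoconvexity constants of $f$. We ask what remains of this range when the constants are valid only on an open convex set $C$, and the proximal iterates of $f$ stay in a compact subset of $C$. We determine the exact range, endpoint included. It equals $(0,\gamma_0)$ if and only if $\gamma_0(L+\rho)\ln\frac{2}{2-\nu}\le\nu$. Every lost step size admits an attracting periodic orbit in $\mathbb R^3$, already for $g=0$. If $C$ also contains the proximal iterates of $h$, the whole range survives for all $L,\rho$ if and only if $\nu\le 4/3$. For convex $f$, under either hypothesis, the supremum of the safe step sizes is asymptotic to $4/(L\ln\frac1{2-\nu})$ as $\nu\to2$.

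## Keywords

Backward-Douglas-Rachford Splitting Method, DC Programming, Local Smoothness, Exact Step Size Range, Periodic Orbits

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)-g(x),\tag{1}$$

in which $f$ is smooth, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. With convex $f$ and $h$, it is the generalized difference-of-convex (DC) program of Chuang *et al.* [1]. With $g=0$, it is the setting in which Li and Pong [2] and Themelis and Patrinos [3] analyzed the nonconvex Douglas-Rachford splitting method (DRSM). Pham *et al.* [4] handled a general $g$ by adding a proximal step on its conjugate $g^*$.

**Algorithm 1.** Backward-Douglas-Rachford splitting method (BDRSM).

Given $\gamma>0$, $\tau\ge0$, $\nu\in(0,2)$ and $y_0,z_0,w_0\in\mathbb R^d$, compute for $n=0,1,\dots$

$$\begin{aligned}
x_{n+1}&\in\arg\min_x\Big\{f(x)+\tfrac1{2\gamma}\|x-y_n\|^2\Big\},\\
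w_{n+1}&\in\arg\min_w\Big\{g^*(w)-\langle w,z_n\rangle+\tfrac\tau2\|w-w_n\|^2\Big\},\\
z_{n+1}&\in\arg\min_z\Big\{h(z)+\tfrac1{2\gamma}\|z-(2x_{n+1}-y_n+\gamma w_{n+1})\|^2\Big\},\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{aligned}$$

Suppose that $F$ is coercive, and that $\nabla f$ is $L$-Lipschitz and $f+\frac\rho2\|\cdot\|^2$ is convex on the whole space. Pham *et al.* proved subsequential convergence for

$$\gamma<\gamma_P:=\frac{-\nu\rho+\sqrt{\nu^2\rho^2+8(2-\nu)L^2}}{4L^2}.\tag{2}$$

Zhu and Wang [5] enlarged this to the range that is known to be tight for DRSM [3],

$$\gamma<\gamma_0:=\min\Big\{\frac1L,\frac{2-\nu}{2[\rho]_+}\Big\},\tag{3}$$

where $[t]_+=\max\{t,0\}$ and $1/0=+\infty$.

The gain from (2) to (3) comes from the lower bound for smooth functions in [3, Theorem 2.2], which also underlies the step sizes in [6]. For convex $f$, this bound reads

$$f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle+\tfrac1{2L}\|\nabla f(a)-\nabla f(b)\|^2.\tag{4}$$

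Although (4) mentions only two points, its proof evaluates $f$ at a third. Drori [7] showed that it can fail when $f$ is $L$-smooth and convex only on an open convex set. The descent estimate behind (2), in contrast, only compares consecutive iterates and remains valid on such a set.

The distinction matters because quartic or exponential losses have no global constant $L$. The usual remedy is to compute constants on a convex region that contains the iterates. *Is the enlarged range (3) still valid with such constants?* To our knowledge, this has not been asked, even for DRSM.

Let $L$ and $\rho$ be valid on an open convex set $C$. We consider two hypotheses on a run of Algorithm 1.

**(A)** The sequence $\{x_n\}_{n\ge1}$ lies in a compact subset of $C$.

**(B)** Hypothesis (A) holds, and $z_n\in C$ for all $n\ge1$.

The second part of (B) is automatic if $\operatorname{dom}h\subset C$. For given $L,\rho,\nu,\tau$, call $\gamma$ *safe* under a hypothesis if $z_n-x_n\to0$ for every problem, in every dimension, and every run that satisfies the hypothesis. Put

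$$\sigma=\frac{2\gamma(L+\rho)}\nu,\qquad\kappa=\frac{2\gamma(L-\rho)}\nu-1,\qquad\beta=\frac{4-\nu}\nu,\tag{5}$$

$$G(\gamma)=(\sigma+|\kappa|)^2+\frac{\sigma\,\big[\coth(1/\sigma)-\sigma-|\kappa|\big]_+^2}{\coth(1/\sigma)-\sigma}.\tag{6}$$

Condition (3) says that the first term of (6) is less than $\beta^2$. The second term is the cost of localization. Let $\gamma_*$ be the unique positive root of $G(\gamma)=\beta^2$. We prove the following.

1. Under (A), $\gamma$ is safe if and only if $\gamma\le\gamma_*$ and $\gamma<\gamma_0$. Nothing is lost from (3) exactly when
$$\gamma_0(L+\rho)\ln\frac2{2-\nu}\le\nu.\tag{7}$$
2. Under (B), the whole range (3) is safe for all $L,\rho$ if and only if $\nu\le4/3$.
3. For $\rho=0$, under either hypothesis, the supremum of the safe step sizes is $(4+o(1))/(L\ln\frac1{2-\nu})$ as $\nu\to2$, although $\gamma_0=1/L$.

Section 2 collects preliminaries, including two estimates for weighted lengths of plane paths. Section 3 replaces the global lower bound by an integral along a path in $C$, and derives sufficient descent and subsequential convergence. Section 4 turns a single failure of descent into a periodic orbit, which proves sharpness. Section 5 concludes.

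**Remark 1** (Scope). We assume, and do not prove, that the iterates exist and remain in $C$. This assumption takes the place of global smoothness and coercivity.

## 2. Preliminaries

Throughout, $L>0$, $-L<\rho\le L$, and

$$m=\frac{L-\rho}2,\qquad R=\frac{L+\rho}2.$$

The symbol $\partial$ denotes the limiting subdifferential [8]. A point $z$ is *critical* if $0\in\nabla f(z)+\partial h(z)-\partial g(z)$. We identify $\mathbb R^2$ with $\mathbb C$ and keep $\langle\cdot,\cdot\rangle$ for the real inner product.

**Definition 1.** A function $f$ is *$(L,\rho)$-smooth* on an open convex set $C$ if it is differentiable on $C$, $\nabla f$ is $L$-Lipschitz on $C$, and $f+\frac\rho2\|\cdot\|^2$ is convex on $C$.

**Lemma 1.** If $f$ is $(L,\rho)$-smooth on $C$, then $\nabla f-m\,\mathrm{Id}$ is $R$-Lipschitz on $C$.

**Proof.** If $f$ is of class $C^2$, the eigenvalues of $\nabla^2f$ lie in $[-\rho,L]$, so $\|\nabla^2f-mI\|\le R$. In general, mollify $f$ near a given segment of $C$ and pass to the limit. □

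We need one extension theorem.

**Theorem 2.** [9] Let $E\subset\mathbb R^d$, $\varphi:E\to\mathbb R$ and $V:E\to\mathbb R^d$. Suppose that for some $c>0$,
$$\varphi(a)-\varphi(b)-\langle V(b),a-b\rangle\ge c\|V(a)-V(b)\|^2\quad\text{for all }a,b\in E.$$
Then $\varphi$ extends to a convex function on $\mathbb R^d$ whose gradient is Lipschitz and equals $V$ on $E$.

By a *path* we mean a piecewise $C^1$ map $\chi:[-1,1]\to\mathbb C$ with $\chi(\pm1)=\pm1$. For $\zeta\in\mathbb C$, define

$$I_\chi(\zeta)=\int_{-1}^1|\zeta-\chi(t)|\,|\chi'(t)|\,dt,\qquad J(\zeta)=\int_{-1}^1|\zeta-t|\,dt.$$

Thus $J$ is the value of $I_\chi$ for the straight path. Every path satisfies

$$\int_{-1}^1\langle\chi',\zeta-\chi\rangle\,dt=2\operatorname{Re}\zeta,\qquad\text{and hence}\qquad 2|\operatorname{Re}\zeta|\le I_\chi(\zeta).\tag{8}$$

The next lemma explains formula (6). Its proof uses the quadratic majorization behind Weiszfeld's method [10].

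**Lemma 3.** Let $\sigma>0$, $\kappa\in\mathbb R$ and
$$H(\zeta)=2\kappa\operatorname{Re}\zeta+\sigma J(\zeta)-|\zeta|^2.$$
The maximum of $H$ equals the right side of (6), and it is attained outside $[-1,1]$. If $\sigma+|\kappa|<\coth(1/\sigma)$, no maximizer is real.

**Proof.** For $s>1$ and $|c|\le1$, let $\zeta_0=sc+i\sqrt{(s^2-1)(1-c^2)}$, so that $|\zeta_0\pm1|=s\pm c$. Elementary integration gives

$$U:=\int_{-1}^1\frac{dt}{|\zeta_0-t|}=\ln\frac{s+1}{s-1},\qquad\int_{-1}^1\frac{t\,dt}{|\zeta_0-t|}=scU-2c,$$

$$J(\zeta_0)=s(1+c^2)+\tfrac12(s^2-1)(1-c^2)U.$$

We have
$$|\zeta-t|\le|\zeta_0-t|+\frac{|\zeta-t|^2-|\zeta_0-t|^2}{2|\zeta_0-t|},$$
with equality only if $|\zeta-t|=|\zeta_0-t|$. Integrating yields

$$H(\zeta)-H(\zeta_0)\le\Big(\frac{\sigma U}2-1\Big)\big(|\zeta|^2-|\zeta_0|^2\big)+\big(2\kappa+2\sigma c-\sigma Usc\big)\operatorname{Re}(\zeta-\zeta_0),\tag{9}$$

with equality only for $\zeta\in\{\zeta_0,\bar\zeta_0\}$.

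**Case 1:** $\sigma+|\kappa|\ge\coth(1/\sigma)$. Since $\coth(1/\sigma)>\sigma$, we have $\kappa\ne0$. Take $s=\sigma+|\kappa|$ and $c=\operatorname{sign}\kappa$. Then $\sigma U\le2$, and the right side of (9) equals $-(1-\sigma U/2)|\zeta-\zeta_0|^2\le0$. The maximum is $H(\zeta_0)=(\sigma+|\kappa|)^2$.

**Case 2:** $\sigma+|\kappa|<\coth(1/\sigma)$. Take $s=\coth(1/\sigma)$ and $c=\kappa/(s-\sigma)\in(-1,1)$. Then $\sigma U=2$, and the right side of (9) vanishes. So the only maximizers are the nonreal points $\zeta_0,\bar\zeta_0$, and

$$H(\zeta_0)=\sigma s+\frac{\kappa^2s}{s-\sigma}=(\sigma+|\kappa|)^2+\frac{\sigma(s-\sigma-|\kappa|)^2}{s-\sigma}.\qquad\square$$

From now on, $\sigma,\kappa,\beta$ are given by (5).

**Lemma 4.** The following assertions hold.

(i) $\gamma<\gamma_0$ if and only if $\sigma+|\kappa|<\beta$.

(ii) The equation $G(\gamma)=\beta^2$ has a unique positive root $\gamma_*$, and $G(\gamma)-\beta^2$ has the sign of $\gamma-\gamma_*$.

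(iii) $\gamma_*\le\gamma_0$, with equality if and only if (7) holds. If $\gamma_*\le\gamma<\gamma_0$, then $\sigma+|\kappa|<\coth(1/\sigma)$.

(iv) If $\rho=0$, then $\gamma_*L\ln\frac1{2-\nu}\to4$ as $\nu\to2$.

**Proof.** We have $\sigma+\kappa=4\gamma L/\nu-1$ and $\sigma-\kappa=4\gamma\rho/\nu+1$. This gives (i), and shows that $\sigma+|\kappa|=\beta$ at $\gamma=\gamma_0$. Hence $G(\gamma_0)\ge\beta^2$.

Since $H$ is affine in $\gamma$, its maximum is a finite convex function of $\gamma\in\mathbb R$. At $\gamma=0$ it equals $1<\beta^2$. This proves (ii) and $\gamma_*\le\gamma_0$.

Equality holds exactly when $\coth(1/\sigma)\le\beta$ at $\gamma_0$. This is (7), because $\frac{\beta+1}{\beta-1}=\frac2{2-\nu}$. If $\gamma_*\le\gamma<\gamma_0$, then $G(\gamma)\ge\beta^2>(\sigma+|\kappa|)^2$, so the second term in (6) is positive. This proves (iii).

If $\rho=0$, then $\kappa=\sigma-1$, so $G$ is a convex function of $\sigma$ alone. For $0<\sigma\le1$,
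$$G-1=\frac{\sigma(\coth(1/\sigma)-1)^2}{\coth(1/\sigma)-\sigma}>0,$$
and $\ln(G-1)\sim-4/\sigma$ as $\sigma\to0$. Since $\beta^2-1=8(2-\nu)/\nu^2\to0$, the root satisfies $\sigma\to0$ and $4/\sigma\sim\ln\frac1{2-\nu}$. Now (iv) follows from $\gamma L=\nu\sigma/2$. □

When there is room to leave the segment, an arc of a hyperbola is more efficient.

**Lemma 5.** For each $c\in\mathbb C$ with $|c|<1$, there is a path $\chi$ in the triangle $\operatorname{conv}\{-1,1,c\}$ such that

$$I_\chi(\zeta)^2\le4|\zeta|^2+\frac{4|1-\bar c\zeta|^2}{3(1-|c|^2)}\quad\text{for all }\zeta\in\mathbb C.\tag{10}$$

**Proof.** For $c=0$, apply the Cauchy-Schwarz inequality to the straight path. Otherwise, put $\omega=1/\bar c$ and
$$\chi(t)=\omega\big(1-\sqrt{1-2t\bar c+\bar c^2}\big).$$
For $t=\cos\vartheta$, the radicand is $(1-\bar ce^{i\vartheta})(1-\bar ce^{-i\vartheta})$. Both factors have positive real part, so the radicand avoids $(-\infty,0]$, and we take the principal root. Then $\chi(\pm1)=\pm1$ and

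$$\chi'(t)=(1-2t\bar c+\bar c^2)^{-1/2}=\sum_{k\ge0}P_k(t)\,\bar c^{\,k},$$

where the $P_k$ are the Legendre polynomials.

The radicand moves along a line segment, so $\arg\chi'$ is monotone and changes by less than $\pi/2$. The arc is therefore convex, and it lies in the triangle bounded by its chord and its end tangents. The vectors $\chi'(\mp1)=1/(1\pm\bar c)$ are positive multiples of $1\pm c$, so these tangents meet at $c$. For real $c$, the arc is the chord itself.

Since $(\omega-\chi)\chi'=\omega$, we have $(\zeta-\chi)\chi'=\zeta+(\zeta-\omega)(\chi'-1)$. By orthogonality of the $P_k$, the function $\chi'-1$ has mean zero on $[-1,1]$ and mean square
$$\sum_{k\ge1}\frac{|c|^{2k}}{2k+1}\le\frac{|c|^2}{3(1-|c|^2)}.$$
The Cauchy-Schwarz inequality now gives (10). □

## 3. Step Size Result and Convergence Analysis

We first reduce the descent of the Lyapunov function to an inequality between two points. We then prove that inequality by choosing a suitable path between them.

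**Assumption 1.**

(i) $f:\mathbb R^d\to\mathbb R$ is $(L,\rho)$-smooth on an open convex set $C$.

(ii) $g:\mathbb R^d\to\mathbb R$ is convex.

(iii) $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

For $a,b\in C$, write

$$p=b-a,\qquad q=\nabla f(b)-\nabla f(a),\qquad D=f(a)-f(b)+\langle\nabla f(b),p\rangle,$$

$$Z(a,b)=a+\frac{p+\gamma q}\nu,\qquad\Delta(a,b)=D+\frac{2-\nu}{2\nu\gamma}\|p\|^2-\frac\gamma\nu\|q\|^2.$$

Let $Q(z;x)=f(x)+\langle\nabla f(x),z-x\rangle+\frac1{2\gamma}\|z-x\|^2$. Expanding the squares shows that, for every $r\in\mathbb R^d$,

$$Q(a+r;a)-Q(a+r;b)=D-\frac1{2\gamma}\|p\|^2+\frac1\gamma\langle p-\gamma q,r\rangle.\tag{11}$$

For $a+r=Z(a,b)$, the right side equals $\Delta(a,b)$.

Along the iterates, the Lyapunov function of [4] [5] takes the value

$$\Phi_n=Q(z_n;x_n)+h(z_n)+g^*(w_n)-\langle w_n,z_n\rangle.$$

The next lemma is the part of their argument that uses no constants.

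**Lemma 6.** Suppose that Assumption 1 and (A) hold. For all $n\ge1$, we have $z_n=Z(x_n,x_{n+1})$ and
$$\Phi_n-\Phi_{n+1}\ge\Delta(x_n,x_{n+1})+\frac\tau2\|w_{n+1}-w_n\|^2.$$

**Proof.** The $x$-step gives $y_n=x_{n+1}+\gamma\nabla f(x_{n+1})$. Together with $y_n-y_{n-1}=\nu(z_n-x_n)$, this yields $z_n=Z(x_n,x_{n+1})$. It also shows that $z_{n+1}$ minimizes $h+Q(\cdot\,;x_{n+1})-\langle w_{n+1},\cdot\rangle$.

Compare $z_{n+1}$ with $z_n$ in this problem, and $w_{n+1}$ with $w_n$ in the $w$-step. We obtain
$$\Phi_{n+1}\le Q(z_n;x_{n+1})+h(z_n)+g^*(w_n)-\langle w_n,z_n\rangle-\frac\tau2\|w_{n+1}-w_n\|^2.$$
Now apply (11). □

For $a\ne b$, set
$$\Theta(a,b)=\frac{16\gamma}\nu\cdot\frac{\Delta(a,b)}{\|b-a\|^2}.$$
Isometries and the rescalings $f\mapsto t^{-2}f(t\,\cdot)$ preserve $L$, $\rho$ and $\Theta$, and they carry $Z(a,b)$ along with $a$ and $b$. We may add a variable if $d=1$. Thus we may identify a plane through $a$, $b$ and $a+q$ with $\mathbb C$, in such a way that $a=-1$ and $b=1$.

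In these *normalized coordinates*, put $\hat\zeta=-1+2\gamma q/\nu$. Lemma 1 gives $|q-2m|\le2R$. Therefore

$$|\hat\zeta-\kappa|\le\sigma,\qquad Z(a,b)=\frac{\beta+\hat\zeta}2.\tag{12}$$

The following lemma replaces the global lower bound. As in the extension theory of Le Gruyer [11], we compare two tangent planes of $f$ at a third point $\zeta$. That point need not belong to $C$.

**Lemma 7.** In normalized coordinates, let $\chi$ be a path in $C$, and let $u=(\nabla f\circ\chi)'-m\chi'$. For every $\zeta\in\mathbb C$,

$$\Theta(a,b)=\beta^2+|\zeta|^2-2\kappa\operatorname{Re}\zeta-\frac\sigma R\int_{-1}^1\langle u,\zeta-\chi\rangle\,dt-|\zeta-\hat\zeta|^2.\tag{13}$$

This identity only requires $\nabla f$ to be Lipschitz near the path. If $f$ is $(L,\rho)$-smooth on $C$, then

$$\Theta(a,b)\ge\beta^2+|\hat\zeta|^2-2\kappa\operatorname{Re}\hat\zeta-\sigma I_\chi(\hat\zeta).\tag{14}$$

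**Proof.** The function $t\mapsto f(\chi)+\langle\nabla f(\chi),\zeta-\chi\rangle$ is Lipschitz, with derivative $\langle(\nabla f\circ\chi)',\zeta-\chi\rangle$ almost everywhere. Integrating and using (8) gives
$$\langle q,\zeta+1\rangle-D=2m\operatorname{Re}\zeta+\int_{-1}^1\langle u,\zeta-\chi\rangle\,dt.$$
By definition, $\Theta=\frac{4\gamma}\nu D+\beta^2-1-|\hat\zeta+1|^2$. Eliminate $D$, using
$$\frac{4\gamma}\nu q=2(\hat\zeta+1),\qquad\frac{4\gamma}\nu m=\kappa+1,\qquad\frac{4\gamma}\nu=\frac\sigma R.$$
This gives (13). For (14), take $\zeta=\hat\zeta$ and use $\|u\|\le R|\chi'|$, which follows from Lemma 1. □

Case (a) of the next lemma is the analogue of Drori's observation that (4) survives for nearby points [7, Theorem 3.1]. With $C=\mathbb R^d$, it recovers sufficient descent on the range of [5].

**Lemma 8.** Let $f$ be $(L,\rho)$-smooth on $C$, let $a\ne b$ belong to $C$, and let $\gamma<\gamma_0$.

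(i) We have $\Theta(a,b)\ge\beta^2-G(\gamma)$. If $\gamma=\gamma_*$, then $\Theta(a,b)>0$.

(ii) We have $\Theta(a,b)\ge\beta(\beta-\sigma-|\kappa|)>0$ in each of the following cases:

- (a) $C$ contains the closed ball with diameter $[a,b]$;
- (b) $\nu\le4/3$ and $Z(a,b)\in C$.

**Proof.** (i) For the straight path, (14) reads $\Theta\ge\beta^2-H(\hat\zeta)$. Lemma 3 gives the first assertion.

Let $\gamma=\gamma_*$. If $\hat\zeta$ is real, then $H(\hat\zeta)<G(\gamma_*)=\beta^2$ by Lemmas 3 and 4(iii). Otherwise, consider $\chi_\varepsilon(t)=t+i\varepsilon(1-t^2)\operatorname{Im}\hat\zeta$. This path lies in the open set $C$ for small $\varepsilon$, and
$$\frac d{d\varepsilon}I_{\chi_\varepsilon}(\hat\zeta)\Big|_{\varepsilon=0}=-(\operatorname{Im}\hat\zeta)^2\int_{-1}^1\frac{1-t^2}{|\hat\zeta-t|}\,dt<0.$$
Hence (14) gives $\Theta>\beta^2-H(\hat\zeta)\ge0$.

(ii) It suffices to find a path in $C$ with

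$$I_\chi(\hat\zeta)\le\beta+|\hat\zeta|^2/\beta.\tag{15}$$

Indeed, (8), (14) and Lemma 4(i) then give
$$\Theta\ge\beta^2+|\hat\zeta|^2-(\sigma+|\kappa|)I_\chi(\hat\zeta)\ge\Big(1-\frac{\sigma+|\kappa|}\beta\Big)\big(\beta^2+|\hat\zeta|^2\big)\ge\beta(\beta-\sigma-|\kappa|).$$

**Case (a).** If $|\hat\zeta|>1$, Lemma 5 with $c=\hat\zeta/|\hat\zeta|^2$ gives $I_\chi(\hat\zeta)\le2|\hat\zeta|$. If $|\hat\zeta|\le1$, the broken line through $\hat\zeta$ gives $I_\chi(\hat\zeta)=1+|\hat\zeta|^2$. Both paths lie in the closed unit disc. Both satisfy (15), since $\beta>1$.

**Case (b).** The condition $\nu\le4/3$ means $\beta\ge2$, or equivalently $\beta^2\ge\beta+2$. By (12), the set $C$ contains
$$\frac\beta{\beta+2}\,a+\frac2{\beta+2}\,Z(a,b)=\frac{\hat\zeta}{\beta+2}.$$
It also contains the midpoint $0$, so it contains $c=\hat\zeta/\beta^2$. By (12), $|\hat\zeta|\le\sigma+|\kappa|<\beta$, and thus $|c|<1/2$. Lemma 5 provides a path in $C$ with
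$$I_\chi(\hat\zeta)^2\le4|\hat\zeta|^2+\frac{16}9\Big(1-\frac{|\hat\zeta|^2}{\beta^2}\Big)^2\le4|\hat\zeta|^2+\beta^2\Big(1-\frac{|\hat\zeta|^2}{\beta^2}\Big)^2=\Big(\beta+\frac{|\hat\zeta|^2}\beta\Big)^2.\qquad\square$$

**Theorem 9 (Sufficient descent).** Suppose that Assumption 1 holds, that $\gamma<\gamma_0$, and that one of the following is satisfied:

(i) hypothesis (A) holds and $\gamma\le\gamma_*$;

(ii) hypothesis (B) holds and $\nu\le4/3$.

Then there is $\delta>0$ such that, for all $n\ge1$,
$$\Phi_n-\Phi_{n+1}\ge\frac\delta2\|x_{n+1}-x_n\|^2+\frac\tau2\|w_{n+1}-w_n\|^2.$$
One may take $\delta=\frac\nu{8\gamma}(\beta^2-G(\gamma))$ in (i) when $\gamma<\gamma_*$, and $\delta=\frac{\nu\beta}{8\gamma}(\beta-\sigma-|\kappa|)$ in (ii).

**Proof.** The two explicit values follow from Lemmas 6 and 8. It remains to treat (i) with $\gamma=\gamma_*<\gamma_0$.

Let $K\subset C$ be a compact set containing $\{x_n\}$. Choose $\varepsilon>0$ so that the $\varepsilon$-neighborhood of $K$ lies in $C$. For $a,b\in K$ with $0<\|a-b\|<\varepsilon$, Lemma 8(ii)(a) bounds $\Theta$ away from zero. The pairs with $\|a-b\|\ge\varepsilon$ form a compact set. On it, $\Theta$ is continuous, and it is positive by Lemma 8(i). So $\Theta$ has a positive infimum over distinct points of $K$, and Lemma 6 completes the proof. □

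**Theorem 10 (Subsequence convergence).** Under the assumptions of Theorem 9, the sequence $\{(x_n,y_n,z_n,w_n)\}$ is bounded, and
$$\sum_{n\ge1}\big(\|x_{n+1}-x_n\|^2+\|z_n-x_n\|^2+\tau\|w_{n+1}-w_n\|^2\big)<+\infty.$$
Every cluster point $(x^*,y^*,z^*,w^*)$ satisfies $x^*=z^*$ and $0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*)$.

**Proof.** We follow [4]. By (A), the sequences $y_n=x_{n+1}+\gamma\nabla f(x_{n+1})$ and $z_n=Z(x_n,x_{n+1})$ are bounded. The Fenchel-Young inequality gives $\Phi_n\ge Q(z_n;x_n)+h(z_n)-g(z_n)$. This is bounded below, because $h$ is lower semicontinuous and $g$ is continuous. Summing Theorem 9, and using $\nu\|z_n-x_n\|\le(1+\gamma L)\|x_{n+1}-x_n\|$, proves the summability. In particular, $z_{n+1}-z_n\to0$.

The $w$-step is equivalent to $w_{n+1}\in\partial g(z_n-\tau(w_{n+1}-w_n))$. Since $\partial g$ is bounded on bounded sets, $\{w_n\}$ is bounded. Along a convergent subsequence, we obtain $x^*=z^*$ and $w^*\in\partial g(z^*)$.

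Comparing $z_n$ with a fixed point of $\operatorname{dom}h$ in the $z$-step shows that $h(z_n)$ is bounded above. Hence $h(z^*)<+\infty$. Comparing $z_n$ with $z^*$ gives $\limsup h(z_n)\le h(z^*)$ along the subsequence, so $h(z_n)\to h(z^*)$ there. We may therefore pass to the limit in
$$w_n-\nabla f(x_n)-\tfrac1\gamma(z_n-x_n)\in\partial h(z_n).$$
This yields $w^*-\nabla f(z^*)\in\partial h(z^*)$. □

## 4. Sharpness of the Step Size Result

An increase of $\Phi_n$ does not by itself prevent convergence. We therefore construct periodic orbits, a general strategy developed in [12].

**Definition 2.** The parameters $(L,\rho,\nu,\gamma)$ *admit a cycle* if there are $C\subset\mathbb R^3$, $f$, $h$ and $g=0$ that satisfy Assumption 1 and the following conditions.

- $F$ is coercive, $f+\frac\rho2\|\cdot\|^2$ is convex on $\mathbb R^3$, and $\nabla f$ is globally Lipschitz with some constant.
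- Algorithm 1 has a locally attracting periodic orbit along which all subproblems have unique solutions.
- On this orbit, $x_n\in C$ and $z_n\ne x_n$ for all $n$, and some $z_n$ is not critical.

The cycle is *interior* if, in addition, $\operatorname{dom}h\subset C$.

Since $g=0$, we have $w_n=0$ for $n\ge1$. A cycle is thus an orbit of DRSM, and it serves for every $\tau\ge0$.

**Lemma 11.** Let $\gamma<\gamma_0$, and let $T\subset\mathbb R^2$ be compact and convex. Let $f_0$ be of class $C^\infty$ near $T$, with Hessian eigenvalues in $(-\rho,L)$ on $T$. Suppose that $\Delta(a,b)<0$ for $f_0$ and some $a,b\in T$. Then the parameters admit a cycle. If $Z(a,b)\in T$, they admit an interior cycle.

**Proof.** The orbit will jump from $a$ to $b$, and then return in many short steps through a third dimension. Multiplying the functions by $\gamma$, we may assume $\gamma=1$. Then $L<1$ and $\rho<1-\nu/2$.

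**Step 1: the function $f$.** Choose a bounded open convex set $C_0\supset T$ on whose closure the eigenvalue bounds still hold. On this closure, $f_0+\frac\rho2\|\cdot\|^2$ is strongly convex with a Lipschitz gradient, so Theorem 2 applies to it. We thus extend $f_0$ from $C_0$ to $\mathbb R^2$, with a Lipschitz gradient and with $f_0+\frac\rho2\|\cdot\|^2$ convex.

Put $f(x',t)=f_0(x')+\frac m2t^2$ and $C=C_0\times\mathbb R$. This $f$ has the required properties, and its $x$-subproblems are strongly convex. We regard $\mathbb R^2$ as $\mathbb R^2\times\{0\}$.

**Step 2: a return curve.** Put $\bar z=Z(a,b)$ and $\Psi(x)=Q(\bar z;x)-Q(\bar z;a)$. Then $\Psi(a)=0$, and $\Psi(b)=-\Delta(a,b)>0$ by (11). Since $\mathrm{Id}+\nabla f$ is injective, $\bar z\ne a$. Hence
$$\nabla\Psi(a)=(\nabla^2f(a)-I)(\bar z-a)\ne0.$$
Let $e$ be a positive multiple of this vector with $a+e\in C$. For $M_1>0$ and $e_3=(0,0,1)$, define
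$$\Gamma(s)=a+2s(1-s)(e+M_1e_3)+s^2(b-a),\qquad0\le s\le1.$$
This curve lies in $\operatorname{conv}\{a,\ a+e+M_1e_3,\ b\}\subset C$. Moreover,
$$\Psi(\Gamma(s))=\psi(s)+2(1-m)M_1^2s^2(1-s)^2,$$
where $\psi$ is smooth and independent of $M_1$, with $\psi(0)=0$, $\psi'(0)>0$ and $\psi(1)>0$. Fixing $M_1$ large enough, we find $c>0$ such that

$$\Psi(\Gamma(s))\ge cs,\qquad\|\Gamma(s)-\Gamma(s')\|\ge c|s-s'|\qquad(s,s'\in[0,1]).\tag{16}$$

For the second inequality, note that $e+M_1e_3$ and $b-a$ are linearly independent. So $s=s(1-s)+s^2$ is an affine function of $\Gamma(s)$.

**Step 3: the orbit.** For a large integer $N$, put $x_j=\Gamma(1-j/N)$ for $0\le j\le N$, and extend this sequence with period $N+1$. Thus $x_N=a$ and $x_{N+1}=x_0=b$. With $v=\mathrm{Id}-\nabla f$, define
$$y_j=x_{j+1}+\nabla f(x_{j+1}),\qquad z_j=Z(x_j,x_{j+1}),\qquad r_j=z_j-x_j,\qquad v_j=v(x_j).$$
Then $y_j=y_{j-1}+\nu r_j$, every $r_j$ is nonzero, and $z_N=\bar z$. Since $f$ is smooth along $\Gamma$, we have, uniformly for $0\le i,l<N$,

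$$\|r_l\|=O(N^{-1}),\qquad\|r_i-r_l\|=O(|i-l|N^{-2}),\qquad\|v_{l+1}-v_l\|=O(N^{-1}).\tag{17}$$

Set $\phi_N=0$ and $\phi_l=\phi_{l+1}+\langle r_l,v_{l+1}-v_l\rangle$ for $0\le l<N$. We claim that, for large $N$,

$$\phi_j<\phi_i+Q(z_i;x_j)-Q(z_i;x_i)\qquad(0\le i,j\le N,\ i\ne j).\tag{18}$$

Suppose first that $i<N$. By (11), (16) and $D\le\frac L2\|p\|^2$,
$$Q(z_i;x_j)-Q(z_i;x_i)\ge\frac{(1-L)c^2|i-j|^2}{2N^2}-\langle r_i,v_j-v_i\rangle.$$
On the other hand, (17) gives
$$\big|\phi_j-\phi_i+\langle r_i,v_j-v_i\rangle\big|=\Big|\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}\langle r_i-r_l,v_{l+1}-v_l\rangle\Big|=O\Big(\frac{|i-j|^2}{N^3}\Big).$$
So (18) holds for large $N$.

If $i=N$, the right side of (18) is $\Psi(x_j)\ge c(N-j)/N$, whereas $\phi_j=O((N-j)/N^2)$. This proves the claim. Fix $N$ so large that (18) holds and $z_j\in C$ for $0\le j<N$.

**Step 4: the function $h$.** The inequalities (18) express strict cyclic monotonicity, in the sense of [13], of the pairs $(v_j,z_j)$. We use them to define
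$$h(z)=\min_{0\le i\le N}\Big\{\phi_i-Q(z;x_i)+\frac{M_2}2\|z-z_i\|^2\Big\}.$$
For $M_2>2$, the function $F=f+h$ is coercive.

Given $x\in C$, the $z$-step minimizes $h+Q(\cdot\,;x)$. The difference $Q(\cdot\,;x)-Q(\cdot\,;x_i)$ is affine, with gradient $v_i-v(x)$. Hence the $i$-th branch has the unique minimizer $z_i+(v(x)-v_i)/M_2$, and its minimum value is

$$\phi_i+Q(z_i;x)-Q(z_i;x_i)-\frac{\|v(x)-v_i\|^2}{2M_2}.\tag{19}$$

Take $M_2$ large. By (18), for $x$ near $x_j$ the value (19) is strictly smallest at $i=j$. The $z$-step then has the unique solution $z_j+(v(x)-v_j)/M_2$. Consequently, Algorithm 1 started at $y_0$ generates the periodic sequence of Step 3.

The Jacobian of the iteration map at $y_{j-1}$ is
$$I-\nu\big(I+\nabla^2f(x_j)\big)^{-1}+O(1/M_2).$$
The symmetric matrix $\nu(I+\nabla^2f(x_j))^{-1}$ has eigenvalues in $[\frac\nu{1+L},\frac\nu{1-\rho}]\subset(0,2)$. For large $M_2$, every such Jacobian therefore has norm less than one, and the orbit is locally attracting.

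The strict comparison in (19) also shows that only the $j$-th branch of $h$ is active near $z_j$. Thus $\nabla F(z_j)=v(x_j)-v(z_j)$. This is nonzero for $0\le j<N$, because $v$ is injective on $C$.

Finally, suppose that $\bar z\in T$, so that all $z_j$ lie in $C$. Add to $h$ the indicator function of a compact convex subset of $C$ that contains every $z_j$ in its interior. The iteration near the orbit is unchanged, and the cycle is interior. □

**Theorem 12 (Periodic orbits).**

(i) If $\gamma_*<\gamma<\gamma_0$, the parameters admit a cycle.

(ii) If $4/3<\nu<2$ and $\rho=(1-\nu/2)L$, they admit an interior cycle for all $\gamma<\gamma_0$ sufficiently close to $\gamma_0$.

(iii) For each $\lambda>4$, there is $\nu_\lambda<2$ such that they admit an interior cycle whenever $\rho=0$, $\nu_\lambda<\nu<2$ and $\lambda/\ln\frac1{2-\nu}\le\gamma L<1$.

**Proof.** In each case we verify the assumptions of Lemma 11. Points of $\mathbb R^2$ are written $(X,Y)$.

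(i) By Lemmas 3 and 4, there is a nonreal $\zeta_0$ with $H(\zeta_0)=G(\gamma)>\beta^2$. For $0<R'\le R$, put
$$u_1(t)+iu_2(t)=R'\,\frac{\zeta_0-t}{|\zeta_0-t|}.$$
Choose functions $A,B$ with $A''=m+u_1$ and $B'=u_2$, and set

$$f_0(X,Y)=A(X)+YB(X)+\tfrac12\big(m-u_1(X)\big)Y^2.\tag{20}$$

On $T=[-1,1]\times\{0\}$, the Hessian is
$$\begin{pmatrix}m+u_1&u_2\\u_2&m-u_1\end{pmatrix},$$
with eigenvalues $m\pm R'$. They lie in $(-\rho,L)$ when $R'<R$. Apply (13) with $a=-1$, $b=1$, the straight path and $\zeta=\zeta_0$. This gives

$$\Theta(a,b)\le\beta^2-G(\gamma)+\Big(1-\frac{R'}R\Big)\sigma J(\zeta_0),\tag{21}$$

which is negative for $R'$ close to $R$.

(ii) Scale so that $L=1$. Then $\gamma_0=1$, and we first take $\gamma=1$. Let $a=(0,0)$, $b=(1,1)$ and
$$f_0=\tfrac12X^2-\tfrac\rho2Y^2+\varepsilon\eta(X,Y).$$
At $\varepsilon=0$, we have $q=(1,-\rho)$, $\Delta(a,b)=0$ and $Z(a,b)=(2/\nu,1/2)$. The triangle with vertices $a$, $b$ and $(2/\nu,1/2)$ lies in $\{Y\ge\nu X/4\}$.

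For a smooth function $\mu\ge0$, take $\eta=A(X)+YB(X)$. Here $A''=\frac\nu4X\mu(X)$, $B''=-\mu(X)$, and $A,A',B,B'$ vanish at $0$. On the triangle,
$$\eta_{XX}=\big(\tfrac\nu4X-Y\big)\mu(X)\le0,\qquad\eta_{YY}=0.$$
Direct differentiation gives
$$\frac{d\Delta}{d\varepsilon}\Big|_{\varepsilon=0}=-A(1)-\frac{2-\nu}\nu\big(A'(1)+B'(1)-B(1)\big)=\int_0^1t\mu(t)\Big(\frac{4-3\nu}{2\nu}+\frac{\nu t}4\Big)dt.$$
Since $\nu>4/3$, this is negative when $\mu\not\equiv0$ is supported in $(0,1)$ close enough to $0$.

Add to $\eta$ a small positive multiple of $Y^2-X^2$. The derivative remains negative, and now $\eta_{XX}<0<\eta_{YY}$ on a compact convex neighborhood $T$ of the triangle. The Hessian eigenvalues of $f_0$ are
$$1+\varepsilon\eta_{XX}+O(\varepsilon^2)\qquad\text{and}\qquad-\rho+\varepsilon\eta_{YY}+O(\varepsilon^2).$$
For a small fixed $\varepsilon>0$, they lie in $(-\rho,1)$ on $T$, while $\Delta(a,b)<0$ and $Z(a,b)\in\operatorname{int}T$. The last two properties persist for $\gamma<1$ close to $1$.

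(iii) Scale so that $\gamma=1$. Fix $\varepsilon>0$ and $k$ with $4(1+\varepsilon)<k<\lambda$. Put $\ell=\ln\frac1{2-\nu}$, $P=e^{\ell/2}/\ell$, $a=(\ell,0)$, $b=(P,0)$, and
$$f_0(X,Y)=\frac k\ell\Big[\frac{Y^2}2+\Big(Y-1-\varepsilon+\frac{kX}P\Big)\ln X\Big].$$
All limits below are taken as $\nu\to2$. Since $\ln(P/\ell)\sim\ell/2$, we have $q\to(0,k/2)$. Thus $Z(a,b)=(\bar X,\bar Y)$ satisfies $\bar X/P\to1/2$ and $\bar Y\to k/4$.

For $\nu$ near $2$, the triangle $T=\operatorname{conv}\{a,b,Z(a,b)\}$ therefore lies in $\{X\ge\ell,\ 0\le Y\le kX/P\}$. On this set,
$$\nabla^2f_0=\frac k\ell\begin{pmatrix}(1+\varepsilon+kX/P-Y)/X^2&1/X\\1/X&1\end{pmatrix}$$
is positive definite, with trace $(1+o(1))k/\ell<\lambda/\ell\le L$. Moreover,
$$D=\int_\ell^P(X-\ell)\,\partial_{XX}f_0(X,0)\,dX\le\frac k\ell\Big((1+\varepsilon)\ln\frac P\ell+k\Big)\to\frac{(1+\varepsilon)k}2,$$
and $(2-\nu)\|p\|^2\le\ell^{-2}\to0$. Hence
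$$\limsup\Delta(a,b)\le\frac{(1+\varepsilon)k}2-\frac{k^2}8<0.\qquad\square$$

**Corollary 13 (Safe step sizes).** For every $\tau\ge0$, the following hold.

(i) Under (A), $\gamma$ is safe if and only if $\gamma\le\gamma_*$ and $\gamma<\gamma_0$. This range equals $(0,\gamma_0)$ if and only if (7) holds.

(ii) Under (B), all of $(0,\gamma_0)$ is safe for every $L$ and $\rho$ if and only if $\nu\le4/3$.

(iii) If $\rho=0$, then under either hypothesis the supremum of the safe step sizes is asymptotic to $4/(L\ln\frac1{2-\nu})$ as $\nu\to2$.

**Proof.** No $\gamma\ge\gamma_0$ is safe, even for $C=\mathbb R$ and $g=0$; compare [3].

- If $\gamma L\ge1$, take $f=Lx^2/2$ and let $h$ be the indicator function of $\{-1,1\}$. Then $x_n=(-1)^n\nu/(2+2\gamma L-\nu)$, $z_n=-(-1)^n$ is a run.
- If $\gamma\rho\ge1-\nu/2$, take $f=-(2-\nu)x^2/(4\gamma)$ and let $h$ be the indicator function of $\{0\}$. Then $x_n=(-1)^n$, $z_n=0$ is a run.

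A cycle satisfies (A), and an interior cycle satisfies (B). The assertions now follow from Lemma 4 and Theorems 10 and 12. □

**Remark 2** (Comparison with earlier ranges). We have $\gamma_P\le\gamma_*\le\gamma_0$, and the first inequality is strict unless $\rho=L$.

To see this, take $\gamma=\gamma_*$ and use (20) with $R'=R$ and a maximizer $\zeta_0\notin[-1,1]$ of $H$. By (21), $\Delta(a,b)\le0$. For this function, $D\ge-\frac\rho2\|p\|^2$ and $\|q\|\le L\|p\|$. Equality in the first estimate forces $q=-\rho p$, so both are equalities only if $\rho=L$. It follows that
$$2L^2\gamma_*^2+\nu\rho\gamma_*\ge2-\nu,$$
with strict inequality if $\rho<L$. The positive root of the corresponding equation is $\gamma_P$.

The table lists some values, rounded to two decimals.

| $\nu$ | $\rho/L$ | $\gamma_PL$ | $\gamma_*L$ | $\gamma_0L$ |
|---|---|---|---|---|
| 1 | 1/2 | 0.59 | 0.98 | 1 |
| 1.5 | 1/4 | 0.41 | 0.93 | 1 |
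| 1.9 | 0 | 0.22 | 0.90 | 1 |
| 1.99 | 0 | 0.07 | 0.68 | 1 |

For $\rho=0$, condition (7) holds exactly when $\nu\le1.5936\ldots$, the positive root of $\nu=\ln\frac2{2-\nu}$. For $\nu=1$, it fails exactly when
$$\frac1{\ln2}-1<\frac\rho L<\frac{\ln2}{2-\ln2}.$$
In this window, the classical DRSM can cycle under (A) with a step size in (3). By Theorem 10, it cannot do so under (B).

## 5. Conclusion

The enlarged step size range of BDRSM depends on the behavior of $f$ away from the iterates. When the constants hold only on an open convex set containing the closure of a bounded sequence $\{x_n\}$, the exact range is given by $\gamma\le\gamma_*$ and $\gamma<\gamma_0$. When the set also contains $\{z_n\}$, the global range is recovered for all constants precisely when $\nu\le4/3$. For convex $f$, the largest safe step size decays logarithmically as $\nu\to2$ under both hypotheses.

We have not determined the exact range under (B) for a fixed $\nu>4/3$. We also leave open whether the periodic orbits can be realized in the plane.
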